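\documentclass[envcountsect,envcountsame]{llncs}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,paralist}
\usepackage[T1]{fontenc}

\title{Solving Parity Games in Almost Linear Time, Given a Small Bound on the Width of Progress Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\Oo}{\mathcal{O}}
\newcommand{\dem}{\mathrm{dem}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Sweep}{\mathsf{Sweep}}
\newcommand{\Cross}{\mathsf{Cross}}
\newcommand{\Step}{\mathsf{Step}}

\begin{document}

\maketitle

\begin{abstract}
We give a deterministic algorithm that receives a parity game with $n$ vertices, $m$ edges, and $d$ priorities, together with a number $w$, and runs in time $m\cdot w^{\Oo(\log\log d)}$.
It finds the winner of every vertex covered by a progress measure whose tree has at most $w$ leaves.
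Its answers for other vertices may be wrong.
Universal trees provide this guarantee only with an exponent of order $\log(d/\log w)$, for $d=\omega(\log w)$.

For $w=n$ all vertices are covered.
For $d\geq(\log n)^{1+\Omega(1)}$ our exponent is then asymptotically smaller than the one in the bound $\Oo(mn^{1.45+\log_2(d/\log_2n)}/d)$ of Parys and Wi\k{a}cek.
For $w=n^{o(1/\log\log d)}$ the running time is $m\cdot n^{o(1)}$, far below the bounds of the recent polynomial-time algorithms.
We do not improve on those algorithms for unrestricted games.
\end{abstract}

\section{Introduction}

Deciding the winner of a parity game is the combinatorial core of model checking for the modal $\mu$-calculus and of reactive synthesis.
A win can always be certified by a \emph{progress measure}, which maps vertices to leaves of an ordered tree~\cite{EJ91,Jur00}.
The number of leaves, called the \emph{width}, never needs to exceed the number $n$ of vertices.
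It can be much smaller, even when the measure covers the whole game.

After the first quasi-polynomial algorithm, due to Calude, Jain, Khoussainov, Li, and Stephan~\cite{CJKLS}, the best bounds came from looking for a progress measure inside a \emph{universal tree}~\cite{JL17,Fij18}.
In this way Parys and Wi\k{a}cek~\cite{PW23} obtained the running time $\Oo(mn^{1.45+\log_2(d/\log_2n)}/d)$ for games with $m$ edges and $d=\omega(\log n)$ priorities.
The method is sensitive to width.
A $w$-universal tree suffices to recognise all vertices covered by progress measures of width at most $w$, and the running time is essentially $m$ times the number of its leaves.
This number is at least $\binom{d/2-1+\lfloor\log_2w\rfloor}{\lfloor\log_2w\rfloor}$, however~\cite{CDFJLP}.
No choice of the tree can therefore bring the exponent of $w$ below the order of $\log(d/\log w)$.

In November 2026, a preprint of OpenAI~\cite{OAI26} placed parity games in polynomial time; see Fearnley~\cite{Fea26} for an exposition.
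The best explicit bound that we know from the literature is $\Oo(m+n^{40}(d+1))$ arithmetic operations, derived by Comin~\cite[Corollary 3]{Com26} from an algorithm of Hajiaghayi and Mittal.
These algorithms search for a vector with one coordinate per vertex, and their bounds do not decrease when the game has narrow progress measures.

Our contribution is an algorithm that, given $w$, finds the winners of all vertices covered by progress measures of width at most $w$ in time
\[
m\cdot w^{\Oo(\log\log d)}.
\]
With $w=n$ it solves every game, and for $d\geq(\log n)^{1+\Omega(1)}$ it lowers the order of the exponent of Parys and Wi\k{a}cek from $\log d$ to $\log\log d$.
This worst-case bound is not polynomial, so it does not improve on the polynomial-time algorithms.
The advance over all the bounds above concerns small $w$.
For example, take $d=\sqrt n$ and $w=2^{\sqrt{\log_2n}}$.
Universal trees then need $n^{\Omega(\sqrt{\log n})}$ leaves and the polynomial bound exceeds $n^{40}$, whereas our algorithm takes time $m\cdot n^{o(1)}$.

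We use three ideas from earlier work.
A guarantee only for small winning sets, for both players at once, is that of the recursive algorithms of Parys and of Lehtinen, Parys, Schewe, and Wojtczak~\cite{Par19,LPSW22}.
Our nested loops follow Zielonka's algorithm and fixpoint iteration~\cite{Zie98,BFL14}.
Finally, we borrow from OpenAI's search~\cite{OAI26}, as presented by Comin~\cite[Section 4]{Com26}, a recursion of logarithmic depth whose deepest calls return the median of the proposals of their ancestors.
Its analysis by reweighting is a form of boosting~\cite{FS97}, which Soleymani and Farina~\cite{SF26} have also applied to fixed points.
We do not use the market of experts by which that search chooses its proposals.

Two new observations replace the market.
First, in any single recursive call, all but five priorities are nearly irrelevant to the unknown tree, so the priorities can be processed in a constant number of blocks (Section~\ref{sec:walk}).
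Second, the five relevant priorities can be located by a binary search in which every vertex keeps only a constant number of candidate intervals (Section~\ref{sec:search}).

\section{Preliminaries}

\paragraph{Parity games.}

A \emph{parity game} consists of a finite directed graph $(V,E)$ without sinks, a partition of $V$ between the players Even and Odd, and \emph{priorities} $\pi\colon V\to\{1,\dots,d\}$.
We put $n=|V|$ and $m=|E|$.
The owner of the current vertex chooses the next edge, and Even wins an infinite play if and only if the largest priority seen infinitely often is even.
By increasing $d$, we assume that $d=2^r$ with $r\geq2$.
The \emph{sign} of Even is $1$, and the sign of Odd is $-1$.
Running times refer to a RAM with words of $\Oo(\log(n+d))$ bits.

\paragraph{Trees and progress measures.}

Our trees are finite and ordered.
The root is on \emph{level} $d$, children of a node on level $\ell$ are on level $\ell-1$, and all leaves are on level $0$.
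Every node counts as its own ancestor and descendant.
By $h(M,N)$ we denote the level of the lowest common ancestor of nodes $M$ and $N$.

Let $P$ be a player.
Consider a set $W\subseteq V$, a tree $T$ in which nodes with two or more children occur only on levels of the parity of $P$'s opponent, and a map $\mu$ from $W$ to the leaves of $T$.
An edge $(v,u)$ with $v,u\in W$ is \emph{progressive} if, for $h=h(\mu(v),\mu(u))$,
\begin{compactitem}
\item $h\geq\pi(v)$ and $\mu(u)$ is strictly to the left of $\mu(v)$, or
\item $h<\pi(v)$ and $\pi(v)$ has the parity of $P$.
\end{compactitem}
The triple $(W,T,\mu)$ is a \emph{progress measure for $P$} if every vertex of $P$ in $W$ has a progressive outgoing edge, and all edges leaving the opponent's vertices in $W$ are progressive.
It \emph{covers} the vertices of $W$, and its \emph{width} is the number of leaves of $T$.
This is the usual notion, with non-branching levels inserted into the usual tree of height $d/2$.
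Player $P$ wins from a vertex if and only if some progress measure for $P$ covers it~\cite{EJ91,Jur00}.
After unused branches are removed, the width is at most $n$.

The algorithm is given a number $w\geq2$.
For the analysis we fix a player $P$, with sign $\varepsilon$, and a progress measure $(W,T,\mu)$ for $P$ of width at most $w$.
The algorithm knows neither of them.
We say that a vertex $v$ lies \emph{below} a node $N$ if $v\in W$ and $\mu(v)$ is a descendant of $N$, and we similarly speak of vertices to the left or to the right of $N$.

\paragraph{Positions and labellings.}

A left-to-right depth-first traversal of $T$ enters and exits every node $N$.
We call these two moments \emph{positions} and denote them by $N^\dn$ and $N^\up$.
If $N$ is on level $\ell$, the \emph{demand} of a leaf $s$ at $\tau\in\{N^\dn,N^\up\}$ is
\[
\dem_\tau(s)=\begin{cases}
h(s,N)&\text{if $s$ is to the left of $N$},\\
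-h(s,N)&\text{if $s$ is to the right of $N$},\\
-\ell&\text{if $s$ is a descendant of $N$ and $\tau=N^\dn$},\\
\ell+1&\text{if $s$ is a descendant of $N$ and $\tau=N^\up$}.
\end{cases}
\]
A step of the traversal that enters or exits a node raises the demands of that node's leaves by one and changes no other demand.
Thus, writing $\tau\preceq\tau'$ when $\tau$ is not later than $\tau'$, we have $\dem_\tau\leq\dem_{\tau'}$ whenever $\tau\preceq\tau'$.

A \emph{label} is an integer between $-(d+1)$ and $d+1$.
A label $t$ \emph{satisfies} a vertex $v\in W$ at $\tau$ if $\varepsilon t\geq\dem_\tau(\mu(v))$.
Vertices outside $W$ are satisfied by every label.
A \emph{labelling} $x$ of a set $U\subseteq V$ assigns a label to each vertex of $U$.
It \emph{violates} a leaf $s$ at $\tau$ if some $v\in U\cap W$ with $\mu(v)=s$ is not satisfied by $x(v)$ at $\tau$.
It is \emph{$\tau$-valid} if it violates no leaf at $\tau$.
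Our goal is a labelling of $V$ that is valid at the exit from the root, because such a labelling has sign $\varepsilon$ on all of $W$.

\paragraph{Contexts.}

A \emph{context} $\kappa=(U,z,H)$ consists of a set $U\subseteq V$ of \emph{active} vertices, a labelling $z$ of $V\setminus U$, and a \emph{history} $H=(y_1,\dots,y_j)$ of labellings of $U$.
The number $j$ is its \emph{depth}.
By $\kappa+y$ we denote $\kappa$ with $y$ appended to the history.

Let $g$ assign positive weights to the leaves of $T$.
We write $g(N)$ for the total weight of the leaves descending from $N$, and $g(T)$ for the weight of all leaves.
The context $\kappa$ is \emph{$(\tau,g)$-good} if
\begin{compactitem}
\item $z$ is $\tau$-valid,
\item $g(s)\geq2^c$ for every leaf $s$, where $c$ is the number of indices $i$ such that $y_i$ violates $s$ at $\tau$, and
\item $g(T)\leq w\cdot(4/3)^j$.
\end{compactitem}
It is \emph{$\tau$-good} if it is $(\tau,g)$-good for some $g$.
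Weights appear only in the analysis.
The maximal depth will be the odd number $D=12\lceil\log_2w\rceil+1$.

\begin{lemma}\label{lem:good}
Let $\kappa$ be a $(\tau,g)$-good context.
\begin{compactenum}[(a)]
\item If $\tau'\preceq\tau$, then $\kappa$ is $(\tau',g)$-good.
\item If the leaves violated by $y$ at $\tau$ have total weight at most $g(T)/3$, then $\kappa+y$ is $\tau$-good.
\item If $\kappa$ has depth $D$, then the vertexwise median of its history is $\tau$-valid.
\end{compactenum}
\end{lemma}

\begin{proof}
Item (a) follows from the monotonicity of demands.
For (b), double the weights of the violated leaves.
For (c), put $k=\lceil\log_2w\rceil$.
If the median does not satisfy $v$, then at least $6k+1$ members of the history violate $\mu(v)$, so $g(T)\geq2^{6k+1}$.
On the other hand, $(9/8)^6>2$ gives
\[
g(T)\leq2^k\cdot(4/3)^{12k+1}<(4/3)\cdot(9/8)^{6k}\cdot(16/9)^{6k}<2^{6k+1},
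\]
a contradiction.\qed
\end{proof}

We shall define a procedure $\Solve(\kappa,\ell,\delta)$, for $0\leq\ell\leq d$ and $\delta\in\{\dn,\up\}$, which returns a labelling of the active vertices.
We call it \emph{correct at depth $j$} if its result is $K^\delta$-valid whenever $K$ is a node on level $\ell$ and $\kappa$ is a $K^\delta$-good context of depth $j$.
At depth $D$ it returns the median of the history, so it is correct there by Lemma~\ref{lem:good}(c).

\section{On walking around an unknown tree}\label{sec:walk}

This section shows how to pass from depth $j+1$ to depth $j$ with the help of a little advice about the tree.

Let $K$ be a node and let $g$ be a weight function.
For $\theta\in\{1/3,2/3\}$, call a node $N$ \emph{$\theta$-heavy} if $g(N)>\theta\cdot g(T)$.
A node $N$ other than a leaf is \emph{critical} for $(K,g)$ if, for some $\theta$, it is $\theta$-heavy and
\begin{compactenum}[(i)]
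\item none of its children is $\theta$-heavy, or
\item it is a proper ancestor of $K$, and its child on the path to $K$ is not $\theta$-heavy.
\end{compactenum}
Levels of critical nodes are \emph{critical levels}.
A set $C\subseteq\{1,\dots,d\}$ \emph{suits} $(K,g)$ if either $P$ is Even and $C$ contains all critical levels, or $P$ is Odd and $C$ contains none of them.

\begin{theorem}\label{thm:run}
Let $j<D$, and assume that $\Solve$ is correct at depth $j+1$.
Let $K$ be a node on level $\ell$, let $\kappa$ be a $(K^\delta,g)$-good context of depth $j$, and let $C$ suit $(K,g)$.
Then the procedure $\Run(\kappa,\ell,\delta,C)$ defined below returns a $K^\delta$-valid labelling.
\end{theorem}

Split $\{1,\dots,d\}$ into maximal intervals on which both membership in $C$ and membership in $\{1,\dots,\ell\}$ are constant.
We call these intervals \emph{blocks}.
A block is \emph{owned} by Even if it is contained in $C$, and by Odd otherwise.

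Consider a block $I=[a,b]$ whose owner has sign $e$.
For a labelling $x$, a set $A$ of vertices, and labels $p,q$, let
\[
x_I[A,p,q](v)=\begin{cases}
x(v)&\text{if }|x(v)|>b,\\
p&\text{if }|x(v)|\leq b\text{ and }v\in A,\\
q&\text{if }|x(v)|\leq b\text{ and }v\notin A.
\end{cases}
\]
Moreover, let $\varphi_I(t)=-ea$ if $|t|<a$, and $\varphi_I(t)=t$ otherwise.
The context $\varphi_I(\kappa)$ is obtained by applying $\varphi_I$ to all labels in $z$ and in the history.

We use four procedures, all referring to the same blocks.
In each of them $\kappa=(U,z,H)$, and $e$ is the sign of the owner of the current block $I=[a,b]$.
Only the first procedure looks at the game.

\medskip\noindent$\Step(\kappa,x)$:
\begin{compactenum}
\item Extend $x$ by $z$ to a labelling $\bar x$ of $V$.
Call an edge $(v,u)$ \emph{positive} if $\pi(v)$ is odd and $\bar x(u)\geq\pi(v)$, or if $\pi(v)$ is even and $\bar x(u)>-\pi(v)$.
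\item Simultaneously relabel all $v\in U$ with $x(v)=0$.
The new label is $1$ if $v$ belongs to Even and has a positive outgoing edge, or if $v$ belongs to Odd and all its outgoing edges are positive.
Otherwise it is $-1$.
\item Return the resulting labelling of $U$.
\end{compactenum}

\medskip\noindent$\Sweep(\kappa,I,x)$:
\begin{compactenum}
\item Set $A:=\emptyset$.
\item Repeat three times:
\begin{align*}
x'&:=\Solve(\kappa+x_I[A,eb,0],\,a-1,\,\dn),\\
x''&:=\Cross(\kappa,a-1,x'),\\
A&:=\{v\in U\mid e\cdot x''(v)\geq a\}.
\end{align*}
\item Return $A$.
\end{compactenum}

\medskip\noindent$\Cross(\kappa,b,x)$, where $b$ is $0$ or the largest element of a block $I$:
\begin{compactenum}
\item If $b=0$, return $\Step(\kappa,x)$.
\item Set $A:=\Sweep(\kappa,I,x)$.
\item Return $\Solve(\kappa+x_I[A,e(b+1),-e(b+1)],\,b,\,\up)$.
\end{compactenum}

\medskip\noindent$\Run(\kappa,\ell,\delta,C)$:
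\begin{compactenum}
\item Set $x:=0$ on $U$.
\item For every block $I$ above $\ell$, from the highest to the lowest, set
\begin{align*}
A&:=\Sweep(\varphi_I(\kappa),I,x),\\
x&:=\Solve(\kappa+x_I[A,eb,0],\,a-1,\,\dn).
\end{align*}
\item Return $x$ if $\delta=\dn$, and return $\Cross(\kappa,\ell,x)$ if $\delta=\up$.
\end{compactenum}

\medskip
Informally, each repetition in $\Sweep$ lets the owner of the block advance over a third of the total weight.
The other player has to repeat the same work each time.
This is affordable when the block has no critical level, because almost all of the weight then stays in a single subtree.

For the rest of this section we fix $j$, $K$, $\ell$, $g$, and $C$ as in Theorem~\ref{thm:run}.
We begin with three auxiliary lemmata.

\begin{lemma}\label{lem:critical}
There are at most five critical levels, and they all have the parity of $P$'s opponent.
If an interval $[a,b]\subseteq\{1,\dots,d\}$ contains no critical level, then every node $N$ on level $b$ has a descendant $M$ on level $a-1$ with $g(N)-g(M)\leq g(T)/3$.
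If moreover $a>\ell$ and $N$ is an ancestor of $K$, then $M$ can be taken to be an ancestor of $K$.
\end{lemma}

\begin{proof}
For a fixed $\theta$, nodes of type (i) have disjoint sets of leaves.
So there are at most two of them for $\theta=1/3$ and at most one for $\theta=2/3$.
There is at most one node of type (ii) for each $\theta$.
A critical node has a child lighter than itself, hence at least two children, which determines the parity of its level.

If $g(N)\leq g(T)/3$, then any $M$ will do.
Otherwise take the largest $\theta$ for which $N$ is $\theta$-heavy, so that $g(N)\leq(\theta+1/3)\cdot g(T)$.
No node on the levels $a,\dots,b$ is critical.
We can therefore descend from $N$ to level $a-1$ through $\theta$-heavy nodes, and under the additional assumption we can do so along the path to $K$.
The node reached is the required $M$.\qed
\end{proof}

\begin{lemma}\label{lem:step}
If $s$ is a leaf, $\kappa$ is $s^\up$-good, and $x$ is $s^\dn$-valid, then $\Step(\kappa,x)$ is $s^\up$-valid.
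\end{lemma}

\begin{proof}
The demand of a leaf other than $s$ is nonzero and is the same at $s^\dn$ and at $s^\up$.
If the label $0$ meets it, then so do $1$ and $-1$.
A vertex below $s$ with a nonzero label already has $\varepsilon x(v)\geq1$.
It remains to show that an active vertex $v$ below $s$ with $x(v)=0$ receives the label $\varepsilon$.

The labelling $\bar x$ is $s^\dn$-valid.
Consider a progressive edge $(v,u)$, and put $h=h(s,\mu(u))$.
If $h\geq\pi(v)$, then $\mu(u)$ is to the left of $s$, so $\varepsilon\bar x(u)\geq h\geq\pi(v)$.
Otherwise $\pi(v)$ has the parity of $P$, and $\varepsilon\bar x(u)\geq-h>-\pi(v)$.
In both cases the edge is positive if $P$ is Even, and it is not positive if $P$ is Odd.
The claim now follows from the definition of a progress measure.\qed
\end{proof}

\begin{lemma}\label{lem:patch}
Let $I=[a,b]$ be a block, let $N$ be a node on level $b$, and let $x$ be $N^\dn$-valid.
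If $N^\dn\preceq\tau\preceq N^\up$ and $|p|,|q|\leq b+1$, then $x_I[A,p,q]$ satisfies at $\tau$ all active vertices, except possibly vertices $v$ below $N$ with $|x(v)|\leq b$.
\end{lemma}

\begin{proof}
Let $v\in W$ be active.
If $v$ is not below $N$, then its demand is the same at $N^\dn$ and at $\tau$, and has absolute value at least $b+1$.
Either its label is unchanged, or $|x(v)|\leq b$.
In the latter case the demand is at most $-(b+1)$, so both $p$ and $q$ meet it.
If $v$ is below $N$ and $|x(v)|>b$, then $\varepsilon x(v)\geq-b$ forces $\varepsilon x(v)\geq b+1$, which meets the demand even at $N^\up$.\qed
\end{proof}

By Lemma~\ref{lem:patch}, when we look for leaves violated by $x_I[A,p,q]$, we only need to inspect vertices below $N$ that receive $p$ or $q$.
We use this below without further mention.

\begin{lemma}\label{lem:sweep}
Let $b$ be $0$ or the largest element of a block $I=[a,b]$, and let $N$ be a node on level $b$.
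Let $\kappa'$ be a context of depth $j$, and let $x$ be an $N^\dn$-valid labelling of its active vertices.
\begin{compactenum}[(a)]
\item Suppose that $b>0$, that $M$ is a descendant of $N$ on level $a-1$, and that $\kappa'$ is $(M^\up,g)$-good.
Let $A=\Sweep(\kappa',I,x)$.
If $P$ owns $I$, then $A$ contains all active vertices below $N$ that are below $M$ or to the left of $M$.
If the opponent owns $I$ and $g(N)-g(M)\leq g(T)/3$, then $A$ contains no vertex below $M$.
\item If $\kappa'$ is $(N^\up,g)$-good, then $\Cross(\kappa',b,x)$ is $N^\up$-valid.
\end{compactenum}
\end{lemma}

\begin{proof}
We use induction on $b$.
The case $b=0$ is Lemma~\ref{lem:step}, so let $b>0$.

For (a), suppose first that $P$ owns $I$, that is, $e=\varepsilon$.
Let $M_1,\dots,M_t=M$ be the descendants of $N$ on level $a-1$, from the leftmost one up to $M$.
Say that $A$ \emph{reaches} $i$ if it contains all active vertices below $M_1,\dots,M_i$.
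Initially $A$ reaches $0$.

Suppose that $A$ reaches $i$ at the start of a repetition.
Let $k\leq t$ be the largest index with $\sum_{i<i'<k}g(M_{i'})\leq g(T)/3$, and consider $y=x_I[A,eb,0]$ at $M_k^\dn$.
The demands below $N$ are at most $b$, and those below $M_k$ or to its right are at most $0$.
So $y$ can only violate leaves of the nodes $M_{i'}$ with $i<i'<k$.
Since $M_k^\dn\preceq M_k^\up\preceq M^\up$, Lemma~\ref{lem:good} shows that $\kappa'+y$ is $M_k^\dn$-good and that $\kappa'$ is $(M_k^\up,g)$-good.
Thus $x'$ is $M_k^\dn$-valid by the correctness of $\Solve$, and $x''$ is $M_k^\up$-valid by the induction hypothesis.

At $M_k^\up$ all demands below $M_1,\dots,M_k$ are at least $a$, so the new set $A$ reaches $k$.
By the maximality of $k$, either $k=t$ or $\sum_{i<i'\leq k}g(M_{i'})>g(T)/3$.
The latter cannot happen in all three repetitions, and $i=t$ implies $k=t$.
Hence the final set $A$ reaches $t$.

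Suppose now that the opponent owns $I$, that is, $e=-\varepsilon$.
Initially $A$ contains no vertex below $M$.
If this holds at the start of a repetition, then at $M^\dn$ the labelling $x_I[A,eb,0]$ can only violate leaves of $N$ that are not leaves of $M$.
Their weight is at most $g(T)/3$.
As before, $x'$ is $M^\dn$-valid and $x''$ is $M^\up$-valid.
Every active vertex $v$ below $M$ thus has $e\cdot x''(v)\leq-a$, and stays outside $A$.

For (b), let $y=x_I[A,e(b+1),-e(b+1)]$.
If $P$ owns $I$, apply (a) to the rightmost descendant of $N$ on level $a-1$.
Then $A$ contains all active vertices below $N$, so $y$ is $N^\up$-valid.
If the opponent owns $I$, then $I$ has no critical level, because $C$ suits $(K,g)$.
Apply (a) to the node $M$ given by Lemma~\ref{lem:critical}.
The vertices below $M$ are outside $A$, and $-e(b+1)=\varepsilon(b+1)$, so the leaves violated by $y$ at $N^\up$ weigh at most $g(N)-g(M)\leq g(T)/3$.
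In both cases $\kappa'+y$ is $N^\up$-good, so $\Solve$ returns an $N^\up$-valid labelling.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:run}]
We show that when the loop of $\Run$ reaches a block $I=[a,b]$, the labelling $x$ is $N^\dn$-valid, where $N$ is the ancestor of $K$ on level $b$.
This holds at the start, when $N$ is the root and all demands equal $-d$.
Let $M$ be the ancestor of $K$ on level $a-1$, and note that $M^\dn\preceq K^\delta$.
By Lemma~\ref{lem:good} and the correctness of $\Solve$, it is enough to prove that the leaves violated by $y=x_I[A,eb,0]$ at $M^\dn$ weigh at most $g(T)/3$.

We use the following property of $\varphi_I$: if a label $t$ meets a demand of absolute value at least $a$, then so does $\varphi_I(t)$.
Indeed, if $|t|<a$, then the demand is at most $-a$, and both $a$ and $-a$ meet it.

Suppose that $P$ owns $I$.
We claim that $A$ contains all active vertices that are below $N$ and to the left of $M$.
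This is vacuous if $M$ is the leftmost descendant of $N$ on its level.
Otherwise let $M_0$ be the descendant immediately to its left.
We have $M_0^\up\preceq K^\delta$, and all demands at $M_0^\up$ have absolute value at least $a$.
So $\varphi_I(\kappa)$ is $(M_0^\up,g)$-good, and the claim follows from Lemma~\ref{lem:sweep}(a).
The remaining demands below $N$ at $M^\dn$ are at most $0$, so $y$ is $M^\dn$-valid.

Suppose that the opponent owns $I$.
We check that if a label $t$ satisfies $v\in W$ at $K^\delta$, then $\varphi_I(t)$ satisfies $v$ at $M^\up$.
If $v$ is not below $M$, the two demands are equal and have absolute value at least $a$.
If $v$ is below $M$, then $\varepsilon t\geq-(a-1)$, and since $-e=\varepsilon$, we get $\varepsilon\varphi_I(t)\geq a$.
Hence $\varphi_I(\kappa)$ is $(M^\up,g)$-good.
The block $I$ has no critical level, so $g(N)-g(M)\leq g(T)/3$ by Lemma~\ref{lem:critical}.
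By Lemma~\ref{lem:sweep}(a), no vertex below $M$ is in $A$.
At $M^\dn$ the labelling $y$ can therefore only violate leaves of $N$ that are not leaves of $M$, as required.

After the loop, $x$ is $K^\dn$-valid.
This settles the case $\delta=\dn$, and Lemma~\ref{lem:sweep}(b) settles the case $\delta=\up$.\qed
\end{proof}

\section{Using binary search}\label{sec:search}

We now remove the advice $C$.
The set of all odd levels always suits, but it has $d$ blocks, and the cost of $\Run$ is exponential in the number of blocks.
We use unions of five intervals instead, and choose the intervals by five nested binary searches.

An interval can be tested by adding it to $C$.
A test can harm Odd only if the interval contains one of Odd's at most five critical levels.
So if six disjoint intervals all give a vertex a high label, the vertex may safely keep that label.
It then needs to examine further only the intervals that gave it a still higher one.

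For $0\leq t\leq r$, the \emph{windows of round $t$} are the $2^t$ consecutive intervals of length $2^{r-t}$ that partition $\{1,\dots,d\}$.
The \emph{parent} of a window of round $t\geq1$ is the window of round $t-1$ containing it.
Let $\kappa=(U,z,H)$ be a context, let $U'\subseteq U$, and let $x$ be a labelling of $U$.
By $\kappa|_{U',x}$ we denote the context with active set $U'$ in which the history is restricted to $U'$ and $z$ is extended by the values of $x$ on $U\setminus U'$.

\medskip\noindent$\Search(\kappa,\ell,\delta,C,i)$:
\begin{compactenum}
\item If $i=0$, return $\Run(\kappa,\ell,\delta,C)$.
\item For every $v\in U$, set $x(v):=-(d+1)$ and $L(v):=\{[1,d]\}$.
\item For $t=1,\dots,r$ do the following.
\begin{compactenum}[(a)]
\item Consider the windows $J$ of round $t$, but for $t=r$ only those consisting of an odd level.
Let $U_J$ be the set of $v\in U$ such that the parent of $J$ is in $L(v)$.
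Whenever $U_J\neq\emptyset$, compute
\[
x^J:=\Search(\kappa|_{U_J,x},\ell,\delta,C\cup J,i-1).
\]
The labels $x^J(v)$, for $J$ with $v\in U_J$, are the \emph{offers} to $v$.
\item If $t<r$, process every $v\in U$ as follows.
If $v$ has at least six offers, replace $x(v)$ by the maximum of $x(v)$ and the sixth largest offer, counted with multiplicity.
Then, in any case, set $L(v):=\{J\mid v\in U_J,\ x^J(v)>x(v)\}$.
\item If $t=r$, replace every $x(v)$ by the maximum of $x(v)$ and all offers to $v$.
\end{compactenum}
\item Return $x$.
\end{compactenum}

\medskip
Every set $L(v)$ has at most five elements, so a vertex is active in at most ten of the calls made in one round.
For contexts of depth less than $D$ we define
\[
\Solve(\kappa,\ell,\delta)=\Search(\kappa,\ell,\delta,\emptyset,5).
\]

\begin{lemma}\label{lem:correct}
The procedure $\Solve$ is correct at every depth $j\leq D$.
\end{lemma}

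\begin{proof}
We use downward induction on $j$, the case $j=D$ being known.
Let $j<D$.
Fix a node $K$ on level $\ell$, the position $\tau=K^\delta$, and weights $g$, and let $\Lambda$ be the set of critical levels for $(K,g)$.
We prove the following claim by induction on $i$.
If $\kappa$ is a $(\tau,g)$-good context of depth $j$, and
\begin{compactitem}
\item $P$ is Odd and $\Lambda\cap C=\emptyset$, or
\item $P$ is Even and $|\Lambda\setminus C|\leq i$,
\end{compactitem}
then $\Search(\kappa,\ell,\delta,C,i)$ is $\tau$-valid.
Since $|\Lambda|\leq5$, the claim implies the lemma.

For $i=0$ the claim is Theorem~\ref{thm:run}, so let $i>0$.
Observe that $\kappa|_{U',x}$ is $(\tau,g)$-good whenever $x$ satisfies all vertices of $U\setminus U'$ at $\tau$, because restricting the history creates no violations.

Suppose that $P$ is Odd, so that each demand is an upper bound on a label.
We show that $x$ is $\tau$-valid throughout.
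This holds initially, as no demand exceeds $d+1$.
If it holds at the start of a round, then all contexts used in this round are $(\tau,g)$-good.
By the induction hypothesis, $x^J$ is $\tau$-valid whenever $J\cap\Lambda=\emptyset$.
At most five windows of the round meet $\Lambda$.
So among the six largest offers to a vertex, at least one satisfies it, and then the sixth largest does too.
In the last round all offers are satisfying, because $\Lambda$ consists of even levels.
Hence $x$ remains $\tau$-valid.

Suppose that $P$ is Even, so that each demand is a lower bound on a label.
Pick $\lambda\in\Lambda\setminus C$, or put $\lambda=1$ if this set is empty.
In both cases $\lambda$ is odd.
Let $J_t$ be the window of round $t$ containing $\lambda$.
We show that at the start of round $t$, every $v\in U$ is satisfied by $x(v)$ at $\tau$ or has $J_{t-1}\in L(v)$.
This is clear for $t=1$.

Assume that it holds for some $t$.
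Then $x$ satisfies all vertices of $U\setminus U_{J_t}$, and they stay satisfied because $x$ never decreases.
If $U_{J_t}\neq\emptyset$, then the call for $J_t$ receives a $(\tau,g)$-good context, and $|\Lambda\setminus(C\cup J_t)|\leq i-1$.
So $x^{J_t}$ is $\tau$-valid.
Consider $v\in U_{J_t}$ at the end of the round.
Either $x(v)\geq x^{J_t}(v)$, and then $v$ is satisfied, or $t<r$ and $J_t\in L(v)$.
This maintains the invariant, and for $t=r$ it shows that the result is $\tau$-valid.\qed
\end{proof}

Next we bound the running time.
The total number of calls can be large, but each vertex is active in few of them.

\begin{lemma}\label{lem:time}
Let $\beta=3^{14}\cdot(10r)^5$.
A call to $\Solve$ with active set $V$ and empty history can be executed in time $\Oo(mD\beta^D)$, using $\Oo(nD^2)$ words of memory besides the game.
\end{lemma}

\begin{proof}
Every set $C$ passed to $\Run$ is a union of five intervals, so there are at most $12$ blocks.
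Let $c_k$ be the number of calls to $\Solve$ and $\Step$ made by $\Cross$ on the $k$-th block from the bottom, not counting calls made inside $\Solve$.
Then $c_0=1$ and $c_k=3(c_{k-1}+1)+1$, so $c_k=3^{k+1}-2$.
The iteration of the loop of $\Run$ for the $k$-th block also makes $c_k$ such calls.
Altogether, $\Run$ makes fewer than $3^{14}$ of them.

Within one call to $\Solve$, a vertex is active in at most $(10r)^5$ calls to $\Run$ at the same depth.
It is therefore active in at most $\beta$ calls to $\Solve$ at the next depth, and in $\Oo(\beta^D)$ calls to all procedures during the whole computation.

It remains to implement the procedures without scanning inactive vertices.
Labellings and histories are stored as arrays over the active set.
In $\Search$ we store only the nonempty sets $U_J$, each obtained by filtering the list of its parent window.
Their total size in one round is at most $10|U|$.
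A vertex $v$ with $L(v)=\emptyset$ is not handled in later rounds.

Labels of inactive vertices are kept in one global array.
The maps $\varphi_I$ currently in force are kept on a stack, whose height is at most $D$.
For each of its vertices $v$, the procedure $\Search$ records in the array that $v$ is inactive, together with the current value of $x(v)$ and the current height of the stack.
It marks the vertices of $U_J$ as active only for the duration of the call for $J$, and restores their records afterwards.
When $\Step$ needs $z(u)$, it reads the record of $u$ and applies, in order, the maps pushed above the recorded height.
This takes time $\Oo(D)$.

All work can thus be charged at a rate of $\Oo(D\cdot\deg v)$ for each call in which $v$ is active, where $\deg v\geq1$ is the out-degree of $v$.
Summing over $v$ gives the time bound.
The recursion has depth $\Oo(D)$, and each pending call stores $\Oo(nD)$ words.\qed
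\end{proof}

Putting the two lemmata together gives our main theorem.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that receives a parity game with $n$ vertices, $m$ edges, and priorities in $\{1,\dots,d\}$, where $d\geq4$, together with an integer $w\geq2$, and assigns a player to every vertex in time
\[
m\cdot w^{\Oo(\log\log d)},
\]
using $\Oo(n\log^2w)$ words of additional memory.
Every vertex covered by a progress measure of width at most $w$, for either player, is assigned its winner.
In particular, every parity game can be solved in time $m\cdot n^{\Oo(\log\log d)}$.
\end{theorem}

\begin{proof}
Let $\kappa$ be the context with active set $V$ and empty history, and compute $x=\Solve(\kappa,d,\up)$.
Assign $v$ to Even if $x(v)>0$, and to Odd otherwise.

Consider any progress measure $(W,T,\mu)$ of width at most $w$, for a player with sign $\varepsilon$, and let $K$ be the root of $T$.
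With all weights equal to $1$, the context $\kappa$ is $K^\up$-good.
By Lemma~\ref{lem:correct}, $\varepsilon x(v)\geq d+1$ for all $v\in W$.
The computation does not depend on the measure, so this holds for all such measures at once.

We have $D=\Oo(\log w)$ and $\log_2\beta=\Oo(\log\log d)$, so Lemma~\ref{lem:time} gives the stated bounds.
For the last sentence take $w=\max(n,2)$.\qed
\end{proof}

\begin{remark}
The exponent $\Oo(\log\log d)$ is asymptotically smaller than the exponent $1.45+\log_2(d/\log_2n)$ of Parys and Wi\k{a}cek~\cite{PW23} whenever $\log(d/\log n)=\omega(\log\log d)$.
For $w=n^{o(1/\log\log d)}$ the running time is $m\cdot n^{o(1)}$.
For constant $w$ it is $m\cdot(\log d)^{\Oo(1)}$, while a $w$-universal tree has $\Omega(d^{\lfloor\log_2w\rfloor})$ leaves.
Different vertices may rely on different progress measures, so we do not need one narrow measure for a whole winning region.
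\end{remark}

\begin{remark}
The lower bound on universal trees~\cite{CDFJLP} does not apply to our algorithm, because it never constructs a progress measure.
This has a price.
Unlike lifting, the algorithm returns no strategies, and it does not detect that $w$ was chosen too small.
We have also made no attempt to optimise constants: for large $w$, the exponent in Theorem~\ref{thm:main} is about $60\log_2\log_2d+\Oo(1)$.
\end{remark}

\begin{remark}
The only dependence on $d$ in Lemma~\ref{lem:time} comes from the $r=\log_2d$ rounds of $\Search$.
We leave open whether the guarantee of Theorem~\ref{thm:main} can be achieved in time $m\cdot(w\log d)^{\Oo(1)}$.
\end{remark}

\end{document}
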